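\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Expectation}{E}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\scalar}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Pmu}{\mathcal P(\mu)}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title*{Riemannian distance and loss of mass in non-parametric deformed exponential models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Riemannian distance in deformed exponential models}
\institute{}
\maketitle
\smartqed

\abstract{We study the distance defined by the Hessian of the normalization operator on the Hilbert manifold of densities based on a deformed exponential with linear growth, $\exp_A'=A(\exp_A)$. We assume that the reference measure is non-atomic and that $A$ is smooth and log-concave, with an integrability condition at zero. The metric completion is then the set of non-zero \emph{sub}-probability densities. If $A$ is strictly concave, as in N.J.~Newton's model, two distinct points of the completion are joined by a unique shortest path. This path loses mass, so that no two distinct densities are joined by a shortest path within the manifold. If $A$ is not concave, some are. For strictly concave $A$ with $A''$ bounded near zero, we compute the distance up to an additive constant and show that it is Gromov hyperbolic. For Newton's model and simple densities, we find the exact asymptotics, of order $\log N/\sqrt N$, of the excess distance on a sample space of $N$ equally likely points.}

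\section{Introduction}\label{sec:introduction}

This paper is about the Riemannian distance between probability densities in a deformed exponential model on a probability space $(\mathbb X,\mathcal X,\mu)$. In the ordinary exponential case, the Hessian of the cumulant functional is the Fisher metric. The square root maps the densities onto a piece of a sphere, the shortest paths are arcs of great circles, and the diameter is at most $\pi$.

N.J.~Newton \cite{newton:2012,newton:2016} obtained a Hilbert manifold of densities by replacing $\log x$ with $\log x+x-1$. L.~Montrucchio and G.~Pistone \cite{montrucchio|pistone} extended the construction to the logarithms $\log_Ax=\int_1^xd\xi/A(\xi)$ with $A$ bounded. Their manifold $\Pmu$ carries an affine atlas, a convex normalization operator $K_p$, and a divergence. The Hessian of $K_p$ is therefore a natural metric on $\Pmu$. We ask what its distance is, and which curves realize it.

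For parametric families this metric is well known, see J.~Naudts \cite{naudts:2004}, S.~Amari, A.~Ohara and H.~Matsuzoe \cite{amari|ohara|matsuzoe:2012}, and \cite{naudts|zhang:2018}. These works deal with its dually flat and conformal structure. In infinite dimension, geodesics and completeness have been studied for metrics which are invariant under diffeomorphisms of the sample space \cite{bruveris|michor,bauer|lebrigant|lu|maor}, and for conformal changes of the Ebin metric by a function of the volume \cite{clarke|rubinstein}. Our metric depends on $\mu$, and its conformal factor is not a function of the total mass. We are not aware of earlier results on its distance on the full set of densities.

The answer is governed by the linear growth of $\exp_A$, which lets a curve store mass on a small set at almost no cost. Assume that $\mu$ is non-atomic and that $A$ satisfies condition (H) below, as all the bounded examples of \cite{montrucchio|pistone} do. We show that the completion of $\Pmu$ consists of all non-zero densities of mass \emph{at most} one. Whether shortest paths make use of this freedom depends on the sign of $A''$. For strictly concave $A$ they always do. The completion is then uniquely geodesic, while in $\Pmu$ the triangle inequality is strict for every triple of distinct points. For non-concave $A$, such as that of the G.~Kaniadakis logarithm \cite{kaniadakis:2001}, some geodesics of $\Pmu$ are shortest paths.

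This should be compared with two known phenomena. For a strong Hilbert metric, distant points need not be joined by a shortest path, but nearby points always are, see \cite{atkin:1975} and the recent \cite{maier:2026}. For a weak metric, the distance may vanish identically \cite{michor|mumford:2005}. In Newton's model the distance is non-degenerate and geodesics exist for all bounded initial data, yet no non-constant arc is minimal.

The metric is put in a conformally flat form in Sec.~\ref{sec:metric}, and the completion is identified in Sec.~\ref{sec:completion}. Sec.~\ref{sec:paths} is devoted to shortest paths. In Sec.~\ref{sec:large}, for strictly concave $A$ with $A''$ bounded near zero, we compute the distance up to a constant and relate it to the Chernoff information. In Sec.~\ref{sec:finite} we show how the loss of mass appears in Newton's model on a large finite sample space.

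\section{Hessian metric}\label{sec:metric}

As in \cite{montrucchio|pistone}, $A$ is a strictly increasing function from $]0,+\infty[$ onto a bounded interval $]0,\norm A_\infty[$, with bounded derivative. We put $A(0)=0$ and $\exp_A=\log_A^{-1}$, so that $\exp_A$ is convex. Throughout the paper we also assume:
\begin{equation}\tag{H}
\text{$A$ is of class $C^3$, $\log A$ is concave, and $\sqrt{A'/A}$ is integrable at $0$.}
\end{equation}
It follows that $A'>0$. Every concave $A$ of class $C^3$ satisfies (H), because then $A'(x)/A(x)\le1/x$. Multiplying $A$ by a constant only rescales the metric, and we normalize $\norm{A'}_\infty=1$. The norm and the scalar product of $L^2(\mu)$ are written $\norm\cdot$ and $\scalar\cdot\cdot$. The letters $c,C$ denote positive constants which may change from line to line.

We use the following facts from \cite[Props.~2, 5, 8, 9]{montrucchio|pistone}. The manifold $\Pmu$ is the set of positive probability densities $q$ with $\log_Aq\in L^2(\mu)$. The escort density of $q$ is $\widetilde q=A(q)/Z(q)$, where
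\begin{equation*}
Z(q)=\int A(q)\,d\mu\ .
\end{equation*}
The fiber at $p$ is $\mathcal H_p=\{u\in L^2(\mu)\mid\Expectation_{\widetilde p}[u]=0\}$. The chart at $p$ has inverse $u\mapsto q=\exp_A(u-K_p(u)+\log_Ap)$, where $K_p(u)$ is the constant which makes $q$ a probability density. The functional $K_p$ is of class $C^1$ on $L^2(\mu)$, with gradient $\widetilde q$, and $u\mapsto\exp_Au$ is of class $C^1$ from $L^2(\mu)$ to $L^1(\mu)$.

Differentiating the gradient once more, by dominated convergence, we get the \emph{Hessian metric}
\begin{equation*}
g_q(v,v)=\left.\frac{d^2}{dt^2}K_q(tv)\right\vert_{t=0}=\Expectation_{\widetilde q}\left[A'(q)v^2\right],\qquad v\in\mathcal H_q\ .
\end{equation*}
A curve $[0,1]\ni t\mapsto q_t\in\Pmu$ is \emph{admissible} if it is piecewise $C^1$ in the atlas, that is, if $t\mapsto\log_Aq_t$ is piecewise $C^1$ in $L^2(\mu)$. Its velocity is the $A$-score $v_t=\dot q_t/A(q_t)$, and its length is $\int_0^1g_{q_t}(v_t,v_t)^{1/2}dt$. The \emph{distance} $d(p,q)$ is the infimum of the lengths of admissible curves from $p$ to $q$.

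\subsection{Conformally flat representation}

The role of the square root is played by
\begin{equation*}
\phi(x)=\frac12\int_0^x\sqrt{\frac{A'(\xi)}{A(\xi)}}\,d\xi\ .
\end{equation*}
Put $\omega=\phi(+\infty)\in\,]0,+\infty]$, and on $[0,\omega[$ define $\psi=\phi^{-1}$ and $\rho=\sqrt{A\circ\psi}$. We extend $\rho$ to an odd continuous function on $\mathbb R$, constant on $[\omega,+\infty[$. For $\theta\in L^2(\mu)$ let $R(\theta)=\norm{\rho(\theta)}$, so that $R(\phi(q))^2=Z(q)$. Finally, let
\begin{equation*}
\cS=\left\{q\ge0\ \Big\vert\ 0<\int q\,d\mu\le1\right\},\qquad\Theta=\{\phi(q)\mid q\in\cS\}\ .
\end{equation*}

A \emph{path} is an element $\theta$ of $H^1([0,1];L^2(\mu))$ with $\theta_t\neq0$ for all $t$. We always choose a version whose trajectories $t\mapsto\theta_t(x)$ are absolutely continuous. The length of a path is
\begin{equation*}
L(\theta)=2\int_0^1\frac{\Vert\dot\theta_t\Vert}{R(\theta_t)}\,dt\ .
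\end{equation*}

\begin{proposition}\label{prop:flat}
\begin{enumerate}
\item The function $\psi$ is convex, while $\rho$ and $R$ are bounded and $1$-Lipschitz. For $0<y<\omega$ and $x=\psi(y)$,
\begin{equation}\label{eq:identities}
\rho'(y)=\sqrt{A'(x)}\ ,\quad\psi'(y)=\frac{2\rho(y)}{\rho'(y)}\ ,\quad\psi''(y)=2-\frac{2A(x)A''(x)}{A'(x)^2}\ .
\end{equation}
\item It holds $\phi(x)^2=o(x)$ as $x\to+\infty$. The set $\Theta$ is a convex subset of $L^2(\mu)$ and $\Theta\cup\{0\}$ is closed. For $q_n,q\in\cS$, we have $\phi(q_n)\to\phi(q)$ in $L^2(\mu)$ if, and only if, $q_n\to q$ in measure.
\item If $t\mapsto q_t$ is admissible, then $\theta_t=\phi(q_t)$ is a path and the length of the curve is $L(\theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By (H), $\phi'$ is non-increasing. Eq.~\eqref{eq:identities} follows from $\psi'(y)=2\sqrt{A(x)/A'(x)}$, and it gives $0\le\rho'\le1$.
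\item For $x>x_0>0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
4(\phi(x)-\phi(x_0))^2\le x\log\frac{\norm A_\infty}{A(x_0)}\ ,
\end{equation*}
and the logarithm tends to $0$ as $x_0\to+\infty$. Hence $\phi(x)^2=o(x)$, and the family $\{\theta^2\mid\theta\in\Theta\}$ is uniformly integrable. This proves the assertion on convergence. Convexity follows from Item 1, and closedness from Fatou's lemma.
\item The function $\phi\circ\exp_A$ has the bounded derivative $\frac12\sqrt{AA'}\circ\exp_A$. Therefore $\dot\theta_t=\frac12\sqrt{A(q_t)A'(q_t)}\,v_t$ and $g_{q_t}(v_t,v_t)=4\Vert\dot\theta_t\Vert^2/Z(q_t)$. \qed
\end{enumerate}
\end{proof}

\subsection{Examples}

In Newton's model $A(x)=x/(1+x)$, which is strictly concave. Here
\begin{equation*}
\phi(x)=\arsinh\sqrt x\ ,\qquad\psi(y)=\sinh^2y\ ,\qquad\rho(y)=\tanh y\ .
\end{equation*}
The other two examples of \cite{montrucchio|pistone} have $\omega<+\infty$. Up to normalization, they are $A(x)=1-2^{-x}$, which is strictly concave, and the Kaniadakis function $A(x)=2x^2/(1+x^2)$. The latter satisfies (H), because $A'/A=2/(x+x^3)$, but it has $A''(x)>0$ for $x<1/\sqrt3$.

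The Tsallis functions $A(x)=x^\alpha$, including the undeformed case $\alpha=1$, are unbounded and so are excluded. For them $\phi(x)^2=\alpha x$. The mass is then a continuous function of $\phi(q)\in L^2(\mu)$, and no mass can be lost.

\section{Completion of the manifold}\label{sec:completion}

For $p,q\in\cS$, let $\overline d(p,q)$ be the infimum of $L(\theta)$ over the paths in $\Theta$ from $\phi(p)$ to $\phi(q)$. Clearly $\overline d\le d$ on $\Pmu$. Define also
\begin{equation}\label{eq:j}
j(p,q)=2\log\frac{\left(\norm{\phi(p)-\phi(q)}+\sqrt{Z(p)}+\sqrt{Z(q)}\right)^2}{4\sqrt{Z(p)Z(q)}}\ .
\end{equation}
The first item below is the usual lower bound for a quasi-hyperbolic metric \cite{gehring|palka:1976,nikolov|andreev:2017}, with $R$ in place of the distance from the boundary.

\begin{proposition}\label{prop:complete}
\begin{enumerate}
\item For $p,q\in\cS$, every path from $\phi(p)$ to $\phi(q)$ has length at least $j(p,q)$.
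\item $(\cS,\overline d)$ is a complete metric space, whose topology is that of convergence in measure.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D=\norm{\phi(p)-\phi(q)}$, $R_0=\sqrt{Z(p)}$ and $R_1=\sqrt{Z(q)}$. Notice that $D\ge|R_0-R_1|$.
\begin{enumerate}
\item Parametrize the path by its arc length $s\in[0,\ell]$ in $L^2(\mu)$, where $\ell\ge D$. As $R$ is $1$-Lipschitz,
\begin{equation*}
\frac L2\ge\int_0^\ell\frac{ds}{\min(R_0+s,R_1+\ell-s)}=\log\frac{(\ell+R_0+R_1)^2}{4R_0R_1}\ .
\end{equation*}
\item We have $j\ge2|\log(R_0/R_1)|$ and $j\ge4\log(1+D/(R_0+R_1))$. Hence $\overline d$ separates points. Moreover, if $(q_n)$ is a Cauchy sequence, then $R(\phi(q_n))$ is bounded away from $0$ and $\phi(q_n)$ is Cauchy in $L^2(\mu)$. Its limit is non-zero, so it belongs to $\Theta$. Conversely, if $\theta^n\to\theta$ in $L^2(\mu)$ within $\Theta$, the length of the segment from $\theta^n$ to $\theta$ tends to $0$. Now apply Prop.~\ref{prop:flat}.2. \qed
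\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:completion}
Let $\mu$ be non-atomic.
\begin{enumerate}
\item $d=\overline d$ on $\Pmu$.
\item $\Pmu$ is dense in $\cS$. Consequently, $(\cS,\overline d)$ is the metric completion of $(\Pmu,d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $f\in\cS$ put $f^{(n)}=(1-1/n)\min(f,n)+1/n$. This is an element of $\cS$ with values in $[1/n,n]$. It lies between $f$ and $1$, and it converges to $f$ point-wise.
\begin{enumerate}
\item Let $p,q\in\Pmu$ and $\eta>0$. We first construct a regular curve in $\cS$, and then restore its mass.

Take a path in $\Theta$ from $\phi(p)$ to $\phi(q)$ of length less than $\overline d(p,q)+\eta$. By the convexity of $\Theta$ and the continuity of $R$, we can replace it by an inscribed polygon. Next, replace each vertex $\phi(f)$ by $\phi(f^{(n)})$. By Prop.~\ref{prop:flat}.2, the strict bound on the length persists as $n\to\infty$. Join $p$ to $p^{(n)}$ by the curve
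\begin{equation*}
t\mapsto\exp_A\left((1-t)\log_Ap+t\log_Ap^{(n)}\right).
\end{equation*}
This curve stays above $\min(p,1)$, and $\log_Ap^{(n)}\to\log_Ap$ in $L^2(\mu)$ by dominated convergence. Hence its length tends to $0$. Join $q^{(n)}$ to $q$ in the same way.

For a large $n$ we obtain a curve $r_t$ from $p$ to $q$ such that $L(\phi(r))<\overline d(p,q)+\eta$ and $\log_Ar_t$ is piecewise $C^1$ in $L^2(\mu)$. The mass is convex on each piece, because $\psi$ and $\exp_A$ are convex. So $m(t)=1-\int r_t\,d\mu$ is non-negative and piecewise $C^1$, vanishes at $0$ and $1$, and has a finite number $J$ of intervals of monotonicity.

Fix a set of positive measure on which $\log p$ and $\log q$ are bounded. Let $B$ be a subset of it of small measure $\varepsilon>0$, and define
\begin{equation*}
q_t=r_t+\frac{m(t)}\varepsilon\one_B\ .
\end{equation*}
These are probability densities. On $B$, the curve is bounded away from $0$ and piecewise $C^1$ in $L^\infty$, so it is admissible. We have $Z(q_t)\ge Z(r_t)$. Since $\phi'$ is non-increasing, for almost every $t$
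\begin{equation*}
|\partial_t\phi(q_t)|\le|\partial_t\phi(r_t)|+\left\vert\partial_t\phi(m(t)/\varepsilon)\right\vert\one_B\ .
\end{equation*}
Therefore
\begin{equation*}
L(\phi(q))\le L(\phi(r))+\frac{2J\sqrt\varepsilon\,\phi(1/\varepsilon)}{\min_t\sqrt{Z(r_t)}}\ .
\end{equation*}
The last term tends to $0$ with $\varepsilon$, by Prop.~\ref{prop:flat}.2.
\item Given $f\in\cS$, take sets $B_n$ of measure $1/n$. The densities $f^{(n)}+n\left(1-\int f^{(n)}d\mu\right)\one_{B_n}$ belong to $\Pmu$ and converge to $f$ in measure. \qed
\end{enumerate}
\end{proof}

\section{Shortest paths}\label{sec:paths}

We use the Maupertuis principle in its product form, cf.~\cite{ambrosetti|cotizelati:1993}. For a path $\theta$ put
\begin{equation*}
\cE(\theta)=\int_0^1\Vert\dot\theta_t\Vert^2dt\ ,\qquad\cZ(\theta)=\left(\int_0^1\frac{dt}{R(\theta_t)^2}\right)^{-1}.
\end{equation*}
By the Cauchy--Schwarz inequality,
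\begin{equation}\label{eq:maupertuis}
L(\theta)^2/4\le\cE(\theta)/\cZ(\theta)\ ,
\end{equation}
with equality if, and only if, $R(\theta_t)\Vert\dot\theta_t\Vert$ is a.e.\ constant. We then call the path \emph{normal}. Every non-constant path has a normal reparametrization. The same inequality gives
\begin{equation}\label{eq:harmonic}
\cZ(\theta)=\min\left\{\int_0^1a(t)^2R(\theta_t)^2dt\ \Big\vert\ a\ge0,\ \int_0^1a\,dt=1\right\},
\end{equation}
the minimum being attained at $a(t)=\cZ(\theta)/R(\theta_t)^2$. Thus $\cZ$ is a concave increasing function of $t\mapsto R(\theta_t)^2$.

\subsection{Strictly concave $A$}

The energy $\cE$ is convex as a function of $\theta^2$, a device familiar from \cite{benguria|brezis|lieb:1981,brezis|oswald:1986}. The point here is that, when $A$ is concave, $\cZ$ is concave in the same variable. Let $G(t,s)=\min(t,s)-ts$ be the Green function of $[0,1]$.

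\begin{proposition}\label{prop:geodesic}
Let $A$ be strictly concave and let $p,q\in\cS$ be distinct.
\begin{enumerate}
\item There is exactly one normal path $\theta$ in $\Theta$ from $\phi(p)$ to $\phi(q)$ of length $\overline d(p,q)$. It is shortest among all paths with these end points, whether in $\Theta$ or not. With $k(t)=\overline d(p,q)^2\cZ(\theta)^2/(4R(\theta_t)^4)$, it satisfies
\begin{equation}\label{eq:EL}
\ddot\theta_t=-k(t)\,\rho(\theta_t)\rho'(\theta_t)\ ,\qquad\Vert\dot\theta_t\Vert^2=k(t)R(\theta_t)^2\ .
\end{equation}
\item The densities $r_t=\psi(\theta_t)$ have mass
\begin{multline}\label{eq:mass}
\int r_t\,d\mu=(1-t)\int p\,d\mu+t\int q\,d\mu\\-\frac12\int_0^1G(t,s)\int_{\{r_s>0\}}\frac{|A''(r_s)|}{A'(r_s)}\,\dot r_s^2\,d\mu\,ds\ .
\end{multline}
The mass is a convex function of $t$, and it is less than $1$ for $0<t<1$.
\item If $\mu$ is non-atomic and $p,q\in\Pmu$, no admissible curve from $p$ to $q$ has length $d(p,q)$. Moreover,
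\begin{equation*}
d(p,q)<d(p,f)+d(f,q)\qquad\text{for all }f\in\Pmu\setminus\{p,q\}\ .
\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
We first solve the problem without any constraint on the mass. Let $\lambda$ be the infimum of $L^2/4$ over all paths from $\phi(p)$ to $\phi(q)$. It is positive by Prop.~\ref{prop:complete}. By Eq.~\eqref{eq:maupertuis}, the functional
\begin{equation*}
\cF=\cE-\lambda\cZ
\end{equation*}
is non-negative on these paths, and its zeros are the normal shortest paths.

\emph{Convexity.} Since $A$ is concave and bounded, $A'(0+)=1$ and $A'(+\infty)=0$. By Eq.~\eqref{eq:identities}, $\rho$ is of class $C^1$ on $\mathbb R$, is concave on $[0,+\infty[$, and $\rho'$ is strictly decreasing on $]0,\omega[$. The function $b(w)=\rho(\sqrt w)^2$ has derivative
\begin{equation*}
b'(y^2)=\rho'(y)\,\frac{\rho(y)}y\ .
\end{equation*}
So $b$ is concave on $[0,+\infty[$ and strictly concave on $[0,\omega^2[$. Given non-negative paths $\theta^1,\dots,\theta^n$ with our end points, consider their quadratic mean $\zeta=(\frac1n\sum_i(\theta^i)^2)^{1/2}$. The triangle inequality in $\mathbb R^n$ gives $\dot\zeta^2\le\frac1n\sum_i(\dot\theta^i)^2$, and the concavity of $b$ gives $R(\zeta_t)^2\ge\frac1n\sum_iR(\theta^i_t)^2$. By Eq.~\eqref{eq:harmonic},
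\begin{equation}\label{eq:convexity}
\cF(\zeta)\le\frac1n\sum_i\cF(\theta^i)\ .
\end{equation}
If the paths take values in $[0,\omega[$ and are not all equal, the inequality is strict.

\emph{Existence.} Take paths $\theta^n$ with $\cE(\theta^n)/\cZ(\theta^n)\to\lambda$. Passing to $|\theta^n|$, we may assume that they are non-negative. As $\cZ\le\norm A_\infty$, they are bounded in $H^1$ and $\cF(\theta^n)\to0$. By Koml\'os' theorem \cite{komlos:1967}, a bounded sequence in $L^1$ of a probability space has a subsequence whose Ces\`aro means converge almost everywhere. We apply it to $(\theta^n)^2$ on $[0,1]\times\mathbb X$. In view of Eq.~\eqref{eq:convexity}, we may assume that $\theta^n\to\theta\ge0$ both almost everywhere and weakly in $H^1$.

Then $R(\theta^n_t)\to R(\theta_t)$ for almost every $t$. Fatou's lemma gives $\cZ(\theta)\ge\limsup\cZ(\theta^n)$, where $\cZ(\theta)=0$ if the defining integral diverges. Also $\cE(\theta)\le\liminf\cE(\theta^n)$. Hence $0<\cE(\theta)\le\lambda\cZ(\theta)$. If $\theta_{t_0}=0$ for some $t_0$, we would have $R(\theta_t)^2\le\cE(\theta)|t-t_0|$ and so $\cZ(\theta)=0$. Therefore $\theta$ is a path, and $\cF(\theta)=0$.

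\emph{The equation.} Let $\theta$ be any non-negative zero of $\cF$, and put $k=\lambda\cZ(\theta)^2/R(\theta)^4$. For $h\in H^1_0([0,1];L^2(\mu))$, the first variation is
\begin{equation}\label{eq:variation}
d\cF(\theta)[h]=2\int_0^1\left(\langle\dot\theta,\dot h\rangle-k\scalar{\rho(\theta)\rho'(\theta)}h\right)dt\ .
\end{equation}
It vanishes, which is the first equation in \eqref{eq:EL}. The second one holds because $\theta$ is normal and $\cE(\theta)=\lambda\cZ(\theta)$. Thus almost every trajectory $y(t)=\theta_t(x)$ is a $C^2$ solution of $\ddot y=-k\rho(y)\rho'(y)$. Being concave and non-negative, it is either identically zero or positive on $]0,1[$.

We claim that $y<\omega$. Otherwise $y$ has a maximum $y(t_1)\ge\omega$ at an interior point, and it first reaches $\omega$ at some $t_0\le t_1$. As $y$ is non-decreasing on $[0,t_1]$, for $0<t<t_0$ we have
\begin{equation*}
\dot y(t)=\int_t^{t_1}k\rho(y)\rho'(y)\,ds\le C\rho'(y(t))\ .
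\end{equation*}
Then $\frac d{dt}\psi(y)=2\rho(y)\dot y/\rho'(y)$ is bounded on $]0,t_0[$, which contradicts $\psi(\omega-)=+\infty$. The claim and the strict form of Eq.~\eqref{eq:convexity} show that $\cF$ has exactly one non-negative zero.

\emph{The mass.} Along a non-zero trajectory, Eqs.~\eqref{eq:identities} and \eqref{eq:EL} give for $r=\psi(y)$
\begin{equation*}
\ddot r=\psi''(y)\dot y^2-2k\rho(y)^2=2\left(\dot y^2-k\rho(y)^2\right)+\frac{|A''(r)|}{2A'(r)}\,\dot r^2\ .
\end{equation*}
In particular $\ddot r$ is bounded below on $]0,1[$. The formula $r(t)=(1-t)r(0)+tr(1)-\int_0^1G(t,s)\ddot r(s)\,ds$ then follows from its version on $[\delta,1-\delta]$ by monotone convergence. We integrate it with respect to $\mu$. The term $\dot y^2-k\rho(y)^2$ is integrable on $[0,1]\times\mathbb X$, and its $\mu$-integral is zero by the second equation in \eqref{eq:EL}. The remaining term is non-negative, and Tonelli's theorem gives Eq.~\eqref{eq:mass}.

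On the set $\{p\ne q\}$ the function $s\mapsto A'(r_s)$ is not constant, so $A''(r_s)\dot r_s$ is not identically zero. Hence the last term in Eq.~\eqref{eq:mass} is non-zero for $0<t<1$. It follows that $\theta$ lies in $\Theta$ and that $\overline d(p,q)^2=4\lambda$. This proves Items 1 and 2.

For Item 3, recall that $d=\overline d$ on $\Pmu$. An admissible curve of length $d(p,q)$ would give a shortest path in $\Theta$ of constant mass $1$. Equality in the triangle inequality would give, by concatenation, a shortest path with $\phi(f)$ as an interior point. Both are excluded by Items 1 and 2. \qed
\end{proof}

\begin{remark}
In Newton's model $A'(x)/A(x)=1/(x(1+x))$, which is minus the second derivative of the Bose entropy $(1+x)\log(1+x)-x\log x$. It is classical that the maximizers of this entropy may put part of their mass in a condensate, see e.g.\ \cite{escobedo|mischler|valle:2005}. There the condensate appears above a critical mass. Here it appears between any two distinct densities, however close.
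\end{remark}

\subsection{Geodesics of the manifold}

We now return to a general $A$ satisfying (H). Let $p$ be a probability density with $\log p$ bounded, and let $v\in\mathcal H_p$ be bounded and non-zero. Consider the equation
\begin{equation}\label{eq:LC}
\ddot\theta=-k\rho(\theta)\rho'(\theta)+\nu\psi'(\theta)\ ,\qquad k=\frac{\Vert\dot\theta\Vert^2}{R(\theta)^2}\ ,\quad\nu=\frac{\int(2-\psi''(\theta))\dot\theta^2d\mu}{\norm{\psi'(\theta)}^2}\ ,
\end{equation}
with $\theta_0=\phi(p)$ and $\dot\theta_0=\frac12\sqrt{A(p)A'(p)}\,v$. The right-hand side is locally Lipschitz in $L^\infty(\mu)\times L^\infty(\mu)$, so there is a unique local solution.

By Eq.~\eqref{eq:identities}, the mass $\int\psi(\theta_t)\,d\mu$ has zero second derivative. Its initial derivative is $\int A(p)v\,d\mu=0$, so it remains equal to $1$. It follows by differentiation that $R(\theta)^2\Vert\dot\theta\Vert^2$ is constant. Comparison with Eq.~\eqref{eq:variation} shows that \eqref{eq:LC} is the Euler--Lagrange equation of the length under the mass constraint, with multiplier $\nu$. Thus $\psi(\theta_t)$ is the \emph{geodesic} of $g$ with initial data $(p,v)$, in normal parametrization. The sign of $\nu(0)$ is that of
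\begin{equation*}
\sigma_p(v)=\int\frac{A(p)^2A''(p)}{A'(p)}\,v^2\,d\mu\ .
\end{equation*}

\begin{proposition}\label{prop:local}
Let $\mu$ be non-atomic, and let $p,v$ be as above.
\begin{enumerate}
\item If $\sigma_p(v)>0$, every sufficiently short initial arc of the geodesic realizes the distance between its end points.
\item If $\sigma_p(v)<0$, no non-constant initial arc does.
\item If $A$ is not concave, some pairs of distinct points of $\Pmu$ are joined by a shortest admissible curve.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the arc on $[0,T]$, with $T$ small, and rescale it to $[0,1]$. Eq.~\eqref{eq:LC} is preserved, now with $k\le CT^2$, and $\nu$ has the sign of $\sigma_p(v)$ throughout. Put $\lambda=L(\theta)^2/4$ and $\cF=\cE-\lambda\cZ$. As the arc is normal, $\cF(\theta)=0$ and $k=\lambda\cZ(\theta)^2/R(\theta)^4$.
\begin{enumerate}
\item Let $\zeta=\theta+h$ be a path in $\Theta$ with the same end points. By Eq.~\eqref{eq:harmonic}, $\lambda\cZ(\zeta)\le\int_0^1kR(\zeta)^2dt$. Since $\nu>0$ and $\int\psi(\zeta_t)\,d\mu\le1$,
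\begin{equation*}
\cF(\zeta)\ge\int_0^1\!\!\int\left(\dot\zeta^2-k\rho(\zeta)^2+2\nu(\psi(\zeta)-1)\right)d\mu\,dt\ .
\end{equation*}
The right-hand side vanishes at $\zeta=\theta$, and so does its first variation, by Eq.~\eqref{eq:LC}. The function $\psi$ is convex. Moreover,
\begin{equation*}
\rho(\theta+h)^2\le\rho(\theta)^2+2\rho(\theta)\rho'(\theta)h+Ch^2\ ,
\end{equation*}
because $\rho$ is bounded and $\theta$ stays in a compact subinterval of $]0,\omega[$. By the Poincar\'e inequality, for $T$ small
\begin{equation*}
\cF(\zeta)\ge\int_0^1\left(\Vert\dot h_t\Vert^2-CT^2\norm{h_t}^2\right)dt\ge0\ .
\end{equation*}
Taking $\zeta$ normal, we get $L(\zeta)\ge L(\theta)$.
\item Let $h_t=-t(1-t)$. For small $\varepsilon>0$ the path $\theta+\varepsilon h$ lies in $\Theta$. By Eqs.~\eqref{eq:variation} and \eqref{eq:LC},
\begin{equation*}
d\cF(\theta)[h]=-2\int_0^1\nu\scalar{\psi'(\theta)}h\,dt<0\ .
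\end{equation*}
So the path $\theta+\varepsilon h$ is shorter than $\theta$, and Prop.~\ref{prop:completion} applies. A longer arc cannot be minimal either, as it contains a short one.
\item Choose $x_0$ with $A''(x_0)>0$. Take a two-valued $p$ equal to $x_0$ on a small set, and a non-zero bounded $v$ with zero mean supported in that set. Then $v\in\mathcal H_p$ and $\sigma_p(v)>0$. \qed
\end{enumerate}
\end{proof}

\section{Distance at large scale}\label{sec:large}

Recall that a metric space is \emph{Gromov hyperbolic} if, for some $\delta$, the mutual distances of any four points satisfy
\begin{equation*}
d_{12}+d_{34}\le\max(d_{13}+d_{24},\,d_{14}+d_{23})+\delta\ .
\end{equation*}
The passage from Item 1 to Item 2 below is the standard one, cf.~\cite{balogh|bonk:2000}.

\begin{proposition}\label{prop:large}
Let $A$ be strictly concave, with $A''$ bounded near $0$. The constants below depend on $A$ only.
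\begin{enumerate}
\item For all $p,q\in\cS$ we have $j(p,q)\le\overline d(p,q)\le j(p,q)+C$, with $j$ as in Eq.~\eqref{eq:j}.
\item The space $(\cS,\overline d)$ is Gromov hyperbolic. If $\mu$ is non-atomic, so is $(\Pmu,d)$.
\item If $\mu$ is non-atomic, then for all $q\in\Pmu$
\begin{equation*}
\left\vert d(1,q)+\log\int\min(q,1)\,d\mu\right\vert\le C\ .
\end{equation*}
In particular the diameter is infinite. The distances in $\mathcal P(\mu^{\otimes n})$ grow at the rate of the Chernoff information:
\begin{equation*}
\lim_{n\to\infty}\frac1n\,d(1,q^{\otimes n})=-\log\inf_{0<s<1}\int q^s\,d\mu\ .
\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item The lower bound is Prop.~\ref{prop:complete}.1, and we keep the notation $D,R_0,R_1$ used there. We may assume $p\ne q$. From $A'/A\le1/x$ we get $\phi(x)\le\sqrt x$, hence $D\le2$. Near $0$ we have $\rho'(y)\ge A'(\psi(y))\ge1-Cy$. So there is $c$ such that $1/\rho(s)\le1/s+c$ for $0<s\le2$.

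By Prop.~\ref{prop:geodesic}.1, we may use a path which leaves $\Theta$. Take the polygon with vertices $\phi(p)$, $\phi(p)+D$, $\phi(q)+D$, $\phi(q)$. For $\theta\ge0$ and $s\ge0$ we have $R(\theta+s)\ge\max(R(\theta),\rho(s))$. The middle side thus contributes at most $D/\rho(D)\le1+2c$ to $L/2$. The other two contribute at most
\begin{equation*}
\int_0^D\frac{ds}{\max(R_i,\rho(s))}\le1+2c+\log\frac{D+R_0+R_1}{R_i}\ ,\qquad i=0,1\ .
\end{equation*}
Adding up, $L\le j(p,q)+6(1+2c)+2\log4$.
\item For four points $q_1,\dots,q_4$ put
\begin{equation*}
m_{il}=\norm{\phi(q_i)-\phi(q_l)}+\sqrt{Z(q_i)}+\sqrt{Z(q_l)}\ .
\end{equation*}
These numbers satisfy the triangle inequality. By symmetry, assume that $m_{13}$ is the least of $m_{13},m_{14},m_{23},m_{24}$. Then $m_{12}\le2m_{23}$ and $m_{34}\le2m_{14}$. Hence, in every case,
\begin{equation*}
m_{12}m_{34}\le4\max(m_{13}m_{24},\,m_{14}m_{23})\ .
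\end{equation*}
Taking logarithms, we get the four-point inequality for $j$, since the denominators in Eq.~\eqref{eq:j} contribute equally to the three sums. Now use Item 1 and Prop.~\ref{prop:completion}.
\item For $p=1$, the numerator in Eq.~\eqref{eq:j} lies between two positive constants. So $d(1,q)+\log Z(q)$ is bounded. Furthermore,
\begin{equation*}
A(1)\min(x,1)\le A(x)\le\max(1,\norm A_\infty)\min(x,1)\ ,
\end{equation*}
which gives the first assertion. As $A'(0+)>0$, we have $q^{\otimes n}\in\mathcal P(\mu^{\otimes n})$ by \cite[Prop.~8.3]{montrucchio|pistone}. The constant $C$ does not depend on the sample space. It remains to apply Chernoff's theorem \cite{chernoff:1952}, which states that $\left(\int\min(q^{\otimes n},1)\,d\mu^{\otimes n}\right)^{1/n}$ converges to $\inf_{0<s<1}\int q^sd\mu$. \qed
\end{enumerate}
\end{proof}

\section{Finite sample spaces}\label{sec:finite}

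On a fixed finite sample space the mass is a continuous function of $\phi(q)$, so it cannot be lost. We now describe the transition to the non-atomic case. In this section $A(x)=x/(1+x)$, the measure $\mu$ is non-atomic, and $p\neq q$ are simple positive probability densities.

Let $N$ range over an infinite set of integers. For each $N$, assume given a partition of $\mathbb X$ into $N$ cells of measure $1/N$, on which $p$ and $q$ are constant. Let $d_N(p,q)$ be the infimum of the lengths of those admissible curves from $p$ to $q$ which are constant on the cells. This is the distance of the Hessian metric on the open simplex over $N$ equally likely points.

Let $\theta$ and $r_t=\psi(\theta_t)$ be as in Prop.~\ref{prop:geodesic}, and let $\cF$ be the functional in its proof. If we replace $\theta_t$ by its quadratic mean over each level set of $(p,q)$, then $\cF$ does not increase, for the same reasons as in Eq.~\eqref{eq:convexity}. By uniqueness, $\theta_t$ is constant on these level sets. So $\theta$ consists of finitely many positive $C^2$ functions on $[0,1]$, which do not depend on $N$. The missing mass
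\begin{equation*}
m(t)=1-\int r_t\,d\mu
\end{equation*}
is concave, positive on $]0,1[$, and zero at both ends. Hence $\dot m(0)>0>\dot m(1)$. We denote by $\beta_p,\beta_q>0$ the absolute values of the derivative of $m$ with respect to the length $L$ at the two ends.

\begin{proposition}\label{prop:finite}
Put $\tau=\log N/\sqrt N$.
\begin{enumerate}
\item As $N\to\infty$,
\begin{equation*}
d_N(p,q)=d(p,q)+\left(\frac{\beta_p}{Z(p)\sqrt{1+\norm p^2}}+\frac{\beta_q}{Z(q)\sqrt{1+\norm q^2}}+o(1)\right)\frac\tau2\ .
\end{equation*}
\item Let $q^N$ be admissible curves from $p$ to $q$, constant on the cells and of length $d_N(p,q)+O(\tau)$. Give them the normal parametrization. For each $t\in\,]0,1[$, $q^N_t\to r_t$ in measure, and there is a union $B_N$ of $O(\sqrt N\log N)$ cells such that
\begin{equation*}
\int_{B_N}q^N_t\,d\mu\to m(t)>0\ .
\end{equation*}
\end{enumerate}
\end{proposition}

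\begin{proof}
Write $d=d(p,q)$ and $d_N=d_N(p,q)$. For $i=0,1$ put
\begin{equation*}
e_i=\frac{\psi'(\theta_i)}{\norm{\psi'(\theta_i)}}\ ,\qquad\gamma_i=\frac{|\dot m(i)|}{\norm{\psi'(\theta_i)}}\ .
\end{equation*}
We shall prove that
\begin{equation}\label{eq:goal}
\frac14\cZ(\theta)\,(d_N^2-d^2)=\left(\frac{\gamma_0+\gamma_1}2+o(1)\right)\tau\ .
\end{equation}
This is Item 1. Indeed, $\norm{\psi'(\theta_0)}^2=4(1+\norm p^2)$. By Eq.~\eqref{eq:EL} the speed is $2\sqrt k$, so that $\dot m(0)=\beta_p\,d\,\cZ(\theta)/Z(p)$. The same holds at $q$.

\emph{Upper bound.} We construct a path $\zeta=\theta+h$ of mass $1$ which stores the missing mass in a single cell $B$. Let $n(t)=\int_B\psi(\zeta_t)\,d\mu$ denote the mass of this cell, and put $t_i=\tau/(4\gamma_i)$.

For $0\le t\le t_0$, let $\zeta_t$ on $B$ be the affine function of $t$ going from the value of $\theta_0$ to $\phi(\sqrt N)=\frac14\log N+O(1)$. Then $n$ increases to $n(t_0)=N^{-1/2}$. Moreover $\dot n=O(1)$, because $\psi'(\zeta)$ and $\dot\zeta$ are both $O(\sqrt N)$ on $B$. Off $B$ we put $h_t=s(t)e_0$, where $s(t)$ solves
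\begin{equation*}
\Phi(t,s):=\int_{B^c}\psi(\theta_t+se_0)\,d\mu=1-n(t)\ .
\end{equation*}
For $t,s=O(\tau)$ we have $\partial_s\Phi=\norm{\psi'(\theta_0)}+O(\tau)$ and $\partial_t\Phi=-\dot m(0)+O(\tau)$. So there is a $C^1$ solution with $s(0)=0$, $s=O(\tau)$ and $\dot s=\gamma_0+O(\tau+\dot n)$. Since $\int_0^{t_0}\dot n\,dt\le N^{-1/2}=o(\tau)$,
\begin{equation*}
\int_0^{t_0}\Vert\dot h_t\Vert^2dt=\gamma_0^2t_0+\frac{\tau^2}{16t_0}+o(\tau)=\frac{\gamma_0\tau}2+o(\tau)\ .
\end{equation*}
The construction on $[1-t_1,1]$ is symmetric.

On $I=[t_0,1-t_1]$, let $h$ off $B$ be the affine interpolation of its two end values. Then $h$ and $\dot h$ are uniformly $O(\tau)$ there. Define $n$ by the requirement that the total mass is $1$, and put $\zeta_t=\phi(Nn(t))$ on $B$. We have $n=m+O(\tau)$ and $\dot n=\dot m+O(\tau)$, while $n=N^{-1/2}$ at both ends of $I$. Since $\dot m(0)>0>\dot m(1)$ and $m>0$ on $]0,1[$, for large $N$
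\begin{equation*}
n(t)\ge N^{-1/2}+c\operatorname{dist}(t,\partial I)\ .
\end{equation*}
From $\phi'(x)\le1/(2x)$ we get $|\dot\zeta|\le|\dot n|/(2n)$ on $B$. Hence $\int_I\Vert\dot h_t\Vert^2dt=O(N^{-1/2})$.

Altogether, $\psi(\zeta)$ is an admissible curve which is constant on the cells, and
\begin{equation*}
\cE(h)=\frac{\gamma_0+\gamma_1}2\,\tau+o(\tau)\ ,\qquad\sup_t\norm{h_t}=O(\tau)\ .
\end{equation*}
The function $\rho^2$ has bounded second derivative, and both $\cF$ and its first variation vanish at $\theta$. Therefore $\cF(\zeta)=\cE(h)+O(\tau^2)$ and $\cZ(\zeta)\to\cZ(\theta)$. By Eq.~\eqref{eq:maupertuis}, $(d_N^2-d^2)/4\le\cF(\zeta)/\cZ(\zeta)$. This is the upper bound in Eq.~\eqref{eq:goal}.

\emph{A stability estimate.} Now let $\zeta=\theta+h=\phi(q^N)$, with $q^N$ as in Item 2. By the upper bound,
\begin{equation}\label{eq:small}
\cF(\zeta)=\frac14\cZ(\zeta)\left(L(\zeta)^2-d^2\right)=O(\tau)\ .
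\end{equation}
Put $V=kb'(\theta^2)$, so that $\ddot\theta=-V\theta$. We use in turn Eq.~\eqref{eq:harmonic}, the concavity of $b$, and two integrations by parts (Picone's identity). With integrals over $[0,1]\times\mathbb X$,
\begin{align*}
\cF(\zeta)&\ge\iint\left(\dot\zeta^2-\dot\theta^2-k\,(b(\zeta^2)-b(\theta^2))\right)\ge\iint\left(\dot\zeta^2-\dot\theta^2-V(\zeta^2-\theta^2)\right)\\
&=\iint\left(\dot h^2-Vh^2\right)=\iint\theta^2\left(\partial_t\frac h\theta\right)^2.
\end{align*}
The function $\log\theta$ is Lipschitz in $t$, uniformly on $\mathbb X$. So the Cauchy--Schwarz inequality gives, for $t,t'\in\,]0,1/2]$,
\begin{equation}\label{eq:stability}
\cF(\zeta)\ge e^{-Ct}\,\frac{\norm{h_t}^2}t+e^{-Ct'}\,\frac{\norm{h_{1-t'}}^2}{t'}\ .
\end{equation}
In particular $\norm{h_t}^2\le C\tau\min(t,1-t)$, and $\cZ(\zeta)\to\cZ(\theta)$.

This proves Item 2, with $B_N=\{|h_t|>1\}$. In fact $\mu(B_N)\le\norm{h_t}^2=O(\tau)$, and $|q^N_t-r_t|\le C|h_t|$ off $B_N$. So the mass of $q^N_t$ off $B_N$ tends to $1-m(t)$.

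\emph{Lower bound.} Take the curves with $L(\zeta)\le d_N+1/N$, and fix $\alpha\in\,]0,1/4[$. Let $T$ be the first time at which $\norm{h_t}_\infty=\alpha\log N$, or $T=1/2$ if this has not happened by then. For $t\le T$, the function $\psi''(y)=2\cosh2y$ is at most $CN^{2\alpha}$ between $\theta_t$ and $\zeta_t$. As $\zeta_T$ has mass $1$,
\begin{equation}\label{eq:taylor}
m(T)\le\scalar{\psi'(\theta_T)}{h_T}+CN^{2\alpha}\norm{h_T}^2\le\scalar{\psi'(\theta_0)}{h_T}+o(T)\ .
\end{equation}
Here we used $\norm{h_T}^2\le C\tau T$ and $N^{2\alpha}\tau\to0$. By concavity $m(T)\ge cT$. So Eq.~\eqref{eq:taylor} gives $cT\le C\sqrt{\tau T}+o(T)$, that is, $T=O(\tau)$.

Consequently, for large $N$ there is a cell $B$ on which $|h_T|=\alpha\log N$, and $\norm{h_T\one_B}=\alpha\tau$. From $\alpha^2\tau^2\le C\tau T$ we get $T\ge c\tau$. The contribution of $B$ to the last scalar product in Eq.~\eqref{eq:taylor} is $O(\log N/N)=o(T)$. Since $m(T)=\dot m(0)T+o(T)$, it follows that $\norm{h_T\one_{B^c}}\ge(\gamma_0-o(1))T$. Hence
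\begin{equation*}
\frac{\norm{h_T}^2}T\ge\frac{2\norm{h_T\one_B}\norm{h_T\one_{B^c}}}T\ge(2\alpha\gamma_0-o(1))\,\tau\ .
\end{equation*}
The same argument applies at the other end. By Eq.~\eqref{eq:stability},
\begin{equation*}
\cF(\zeta)\ge\left(2\alpha(\gamma_0+\gamma_1)-o(1)\right)\tau\ .
\end{equation*}
Using Eq.~\eqref{eq:small} and letting $\alpha\uparrow1/4$, we obtain the lower bound in Eq.~\eqref{eq:goal}. \qed
\end{proof}

\begin{remark}
Let $d_*$ be the distance computed with curves which are constant on the level sets of $(p,q)$. For large $N$ we have $d<d_N\le d_*$, and $d_N\to d$. Hence $d_N<d_*$ eventually. Thus splitting the sample points shortens the distance, and nearly optimal curves must distinguish points on which $p$ and $q$ take the same pair of values. The Fisher--Rao distance, by contrast, is unchanged by such a splitting.
\end{remark}

\section{Final remarks}\label{sec:conclusions}

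For a non-atomic reference measure, and under condition (H), the Hessian metric of a linear growth model is complete only after densities of mass less than one are added. When $A$ is strictly concave, the completion is uniquely geodesic and the manifold lies in its boundary of mass one, which shortest paths meet only at their end points. For Newton's model and simple densities, the effect is already present on large finite sample spaces, where we have computed the first correction to the distance.

Some questions are not settled here. For non-concave $A$ we have a local criterion for minimality, but no global existence or uniqueness theorem. In Sec.~\ref{sec:finite}, one cell is enough to reach the optimal constant, but we have not shown that exact minimizers use only one. Finally, we do not know whether any two points of Newton's manifold are joined by a geodesic, which would necessarily be non-minimal.

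\end{document}
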